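\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\tn}[1]{\|#1\|_{K}}

\begin{document}
\title{\LARGE Model Pruning for Time-triggered Federated Learning\\ with Non-smooth Weakly Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In time-triggered federated learning, the users of tier $m$ report once every $m$ rounds and prune their models to meet this deadline. The convergence bound of Zhang, Deng and Mahmoodi for this system needs smooth losses and conditions on the training trajectory, and its staleness terms do not vanish. In this paper, we change the aggregation rule and prove a bound for weakly convex losses with bounded kinks and heterogeneous data, under the same pruning-noise assumption. Let tier $m$ have data share $p_m$, kink size $\phi_m$ and pruning ratio $\rho_m$. With exact subgradients, the leading terms of the squared Moreau-envelope gradient after $K$ rounds are proportional to $\sum_m p_m\phi_m\sqrt{m/K}$ and $\sum_m p_m\phi_m\sqrt{\rho_m}$. Under explicit conditions of long training and light pruning, we show that no randomized subgradient scheme improves either term by more than an absolute constant, in the worst case over dimensions, losses and pruning rules. Finally, when latency is dominated by communication, the leading pruning term is minimized by a bandwidth allocation that leaves at most one tier at an intermediate pruning ratio.
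\end{abstract}

\section{Introduction}
Wireless federated learning (FL) trains one model on devices whose speeds can differ widely. Synchronous FL waits for the slowest device, while asynchronous FL works with stale updates. Time-triggered FL (TT-Fed) lies between the two: the server aggregates at fixed intervals, and each user belongs to a tier determined by its latency \cite{ttfed}.

Zhang, Deng and Mahmoodi combined TT-Fed with model pruning \cite{source,journal}. Theorem~1 of \cite{source} bounds the average squared gradient norm by an $O(1/K)$ term, a term linear in the pruning ratios, and staleness terms that remain even without pruning. It assumes smooth losses and bounds on how the models and gradients change along the trajectory. Other analyses of pruned FL also rely on smoothness \cite{every,cahfp}, which excludes the hinge and absolute-error losses.

For smooth losses without pruning, asynchronous methods converge exactly on heterogeneous data \cite{tyurin,ringleader,rescaled}. For non-smooth weakly convex losses and a single oracle, Davis and Drusvyatskiy obtained the rate $K^{-1/2}$ for the squared gradient of the Moreau envelope \cite{dd}. Li and Pan proved it optimal for deterministic methods \cite{lipan}, and Liu treated randomized parallel methods \cite{liu}. Delayed subgradients of a common objective were studied in \cite{xu}. For convex problems, Zhang and Jaillet obtained rates that depend on weighted averages of the update periods \cite{zj}. These results do not determine the cost of non-smoothness when tiers hold different data, respond at different speeds and prune by different amounts.

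We address this question with the following contributions:
\begin{enumerate}
\item We give an aggregation rule and a convergence bound for weakly convex losses with bounded kinks (Theorem~1). The bound needs neither the trajectory conditions of \cite{source} nor similarity of the data. Only its pruning terms remain as $K\to\infty$.
\item We prove lower bounds for all randomized subgradient schemes (Theorem~2). For exact subgradients, long training and light pruning, they match Theorem~1 up to absolute constants, for every distribution of the data over the tiers. The single-tier, unpruned rate is due to \cite{dd,lipan,liu}. What is new is the dependence on the tiers and pruning ratios.
\item We minimize the leading pruning term under latency constraints. If computing on the unpruned model takes at most a quarter of each deadline, the problem is concave and has an optimum that concentrates the pruning (Theorem~3).
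\end{enumerate}

Section II describes the system. Section III states the bounds and the allocation, Section IV evaluates two examples, and Section V concludes. The appendices prove Theorems~1 and~2.

\section{System Model and Problem Formulation}
We first describe the learning process, and then the pruning model, the latency and the objective.

\subsection{Asynchronous Multi-tier FL Framework}
A server and $U$ users train a model $w\in\mathbb{R}^W$. User $u$ has loss $F_u$ and data share $q_u$, where $\sum_u q_u=1$. The global loss and the initial model $w^0$ satisfy
\begin{equation}
F=\sum_u q_uF_u,\qquad F(w^0)-\inf F\le\Delta_0 .
\end{equation}
A round lasts $\Delta T$. The users in tier $S_m$, $1\le m\le M$, need $m$ rounds for one report. We write $p_m=\sum_{u\in S_m}q_u$ and omit empty tiers throughout. The $i$-th \emph{period} of tier $m$ consists of the rounds $(i-1)m<k\le im$. Learning has four steps.

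\subsubsection{Global Model Broadcast}
After round $im$, $i\ge0$, tier $m$ receives the average of the global models over its last period,
\begin{equation}
\bar w_{m,i}=\frac1m\sum_{k=(i-1)m+1}^{im}w^k,
\end{equation}
where $w^k=w^0$ for $k\le0$.

\subsubsection{Local Model Learning}
User $u\in S_m$ prunes this model to $\tilde w_{u,i}$ and evaluates a subgradient $g_u(\tilde w_{u,i})$ of $F_u$.

\subsubsection{Intra-tier Aggregation}
In round $(i+1)m$, the server obtains
\begin{equation}
\hat g_{m,i}=\sum_{u\in S_m}\frac{q_u}{p_m}g_u(\tilde w_{u,i})+\zeta_{m,i},
\end{equation}
where $\zeta_{m,i}$ is optional sampling noise. The reports $\hat g_{m,-1}$ for the model $w^0$ are collected in a warm-up of $M$ rounds.

\subsubsection{Global Aggregation}
Fix $\eta>0$ and positive weights $\omega_m$ with sum one. With $i_m=\lceil k/m\rceil$, the server sets
\begin{equation}
\begin{gathered}
w^k=\sum_m\alpha_m\big(\bar w_{m,i_m-1}-\lambda_m\hat g_{m,i_m-2}\big),\\
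\alpha_m=\frac{\omega_m/m}{\sum_j\omega_j/j},\qquad
\lambda_m=\frac{\eta\,m\,p_m}{\omega_m}.
\end{gathered}
\label{agg}
\end{equation}

Averaging stored local models is an idea from \cite{mim}, and mixing proximal centers on several time scales appears in \cite{zj}. Some change to the rule of \cite{source} is necessary for exact convergence. With one user per tier, its iterates do not depend on the shares $p_m$, whereas the minimizer of $\sum_mp_m(w-m)^2$ does.

\subsection{Federated Learning With Model Pruning}
The pruned model is $\tilde w_{u,i}=\bar w_{m,i}\odot\boldsymbol m_{u,i}$. The binary mask $\boldsymbol m_{u,i}$ may be random and may depend on the model and the data. Let $\rho_{k,m}$ be the prescribed pruning ratio of the report of tier $m$ that is used in round $k$, and let $\rho_m=\frac1K\sum_{k=1}^K\rho_{k,m}$.

As in \cite{dpf}, $g_u(\tilde w_{u,i})$ includes the entries of the pruned weights. Without such a convention, a weight that is zero and always masked would cause no pruning noise and yet never be trained. To retain the uplink saving, a user can send a uniformly random fraction $1-\rho$ of the entries, scaled by $1/(1-\rho)$. For $G$-Lipschitz losses, this gives zero-mean noise of variance at most $G^2\rho/(1-\rho)$.

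\subsection{Latency in Each Global Iteration}
Let $\kappa_m$ be the computation time of the unpruned model, and let $\beta_m>0$ be its upload time over the whole band, both in units of the deadline $m\Delta T$. For static channels and a bandwidth fraction $b_m$, the latency constraint of \cite{source} is
\begin{equation}
(1-\rho_m)(\kappa_m+\beta_m/b_m)\le1.
\label{lat}
\end{equation}

\subsection{Problem Formulation}
Subgradients of a non-smooth loss need not be small near a minimizer, so we follow \cite{dd}. Suppose that $F$ is $L$-weakly convex, i.e., $F+\frac L2\|\cdot\|^2$ is convex, and define
\begin{equation}
\begin{aligned}
\prox(w)&=\arg\min_y\Big\{F(y)+\tfrac{3L}2\|y-w\|^2\Big\},\\
\G(w)&=3L\,(w-\prox(w)).
\end{aligned}
\end{equation}
Then $\G$ is the gradient of the Moreau envelope, and $\G(w)\in\partial F(\prox(w))$. Our objective is to make $\frac1K\sum_k\E\|\G(w^k)\|^2$ small. If $F$ is $L$-smooth, then
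\begin{equation}
\tfrac23\|\G(w)\|\le\|\nabla F(w)\|\le\tfrac43\|\G(w)\|,
\label{equiv}
\end{equation}
so this is the objective of \cite{source} up to a constant factor.

\section{Convergence Analysis and Optimal Solution}
\subsection{Convergence Analysis}
We use three assumptions.
\begin{enumerate}
\item \textbf{Weak convexity and bounded kinks.} For all $u\in S_m$ and $w,h\in\mathbb{R}^W$,
\begin{equation}
\begin{aligned}
-\tfrac L2\|h\|^2&\le F_u(w+h)-F_u(w)-\langle g_u(w),h\rangle\\
&\le\tfrac L2\|h\|^2+\phi_m\|h\|.
\end{aligned}
\label{a1}
\end{equation}
\item \textbf{Pruning noise.} A report with pruning ratio $\rho$ satisfies $\E\|\tilde w_{u,i}-\bar w_{m,i}\|^2\le\rho D^2$.
\item \textbf{Sampling noise.} $\E[\zeta_{m,i}\mid w^0,\dots,w^{(i+1)m}]=0$ and $\E\|\zeta_{m,i}\|^2\le\sigma_m^2$.
\end{enumerate}

The upper inequality in \eqref{a1} is the condition of \cite{lan}. Assumption~1 holds with $\phi_m=0$ for $L$-smooth losses, and with $\phi_m=2G$ for $G$-Lipschitz, $L$-weakly convex losses. The latter include the hinge and absolute-error losses of any model with a bounded, Lipschitz Jacobian. General ReLU networks are not weakly convex and are not covered. Assumption~2 is Assumption~4 of \cite{source}, whose local update has $\sigma_m=0$.

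Define
\begin{equation}
\begin{gathered}
\Phi=\sum_mp_m\phi_m\sqrt m,\qquad
\Pi=D\sum_mp_m\phi_m\sqrt{\rho_m},\\
\psi_m=\phi_m+\sigma_m,\qquad
\Psi=\sum_mp_m\psi_m\sqrt m .
\end{gathered}
\end{equation}

\textbf{Theorem 1:} Let Assumptions 1--3 hold, and run \eqref{agg} with
\begin{equation*}
\begin{aligned}
\omega_m&=\frac{p_m}2\Big(1+\frac{\psi_m\sqrt m}{\Psi}\Big),\\
\eta&=\min\bigg\{\frac1{144LM},\sqrt{\frac{\Delta_0}{432L\Psi^2K}}\bigg\}.
\end{aligned}
\end{equation*}
If $\Psi=0$, take $\omega_m=p_m$ and $\eta=1/(144LM)$. Then, for every $K\ge1$,
\begin{equation}
\begin{aligned}
\frac1K\sum_{k=1}^K\E\|\G(w^k)\|^2\le{}&\frac{576LM\Delta_0}K+167\,\Psi\sqrt{\frac{L\Delta_0}K}\\
&+12L\Pi+36L^2D^2\sum_mp_m\rho_m .
\end{aligned}
\label{main}
\end{equation}

In the setting of \cite{source}, the losses are $L$-smooth and $\Psi=\Pi=0$. By \eqref{equiv}, the average of $\E\|\nabla F(w^k)\|^2$ is then at most
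\begin{equation}
\frac{1024LM\Delta_0}K+64L^2D^2\sum_mp_m\rho_m .
\end{equation}
Assumptions 2 and 3 of \cite{source}, its condition $\delta<1/(4L)$ and its non-vanishing staleness terms are all removed. In exchange, the $1/K$ term carries a factor $M$, and we claim no improvement in numerical constants.

To state the lower bounds, we call any procedure of the following kind a \emph{subgradient scheme}. It may be randomized. After each round $t\ge0$, the server may send one arbitrary point to each user. A user in tier $m$ prunes the point and returns its mask and an exact subgradient in round $t+m$. After round $K$, the server outputs an arbitrary point $\hat w$. An \emph{instance} consists of a dimension, losses satisfying Assumption~1 with initial gap at most $\Delta_0$, and a pruning rule satisfying Assumption~2 with constant ratios $\rho_m$.

\textbf{Theorem 2:} There is an absolute constant $c>0$ such that the following holds for all tiers, data shares and parameters, and for every subgradient scheme.

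(a) If $\Phi>0$ and
\begin{equation}
K\ge\max\Big\{2M,\ \frac{M^2L\Delta_0}{\Phi^2},\ \frac{\Phi^2}{L\Delta_0}\Big\},
\label{long}
\end{equation}
then $\E\|\G(\hat w)\|^2\ge c\,\Phi\sqrt{L\Delta_0/K}$ on some instance.

(b) If
\begin{equation}
LD^2\max_m\rho_m\le\Pi\le\Delta_0,
\label{light}
\end{equation}
then, for every $K$, $\E\|\G(\hat w)\|^2\ge L\Pi/800$ on some instance with convex losses.

Condition \eqref{long} describes long training. Condition \eqref{light} describes light pruning: if $\Pi>0$, it holds once all ratios are multiplied by a small enough common factor.

\textbf{Corollary 1:} Let $\sigma_m=0$ for all $m$ and $\Phi>0$, and assume \eqref{long} and \eqref{light}. Then, with absolute constants,
\begin{equation}
\inf_{\text{schemes}}\ \sup_{\text{instances}}\E\|\G(\hat w)\|^2
=\Theta\bigg(\Phi\sqrt{\frac{L\Delta_0}K}+L\Pi\bigg).
\end{equation}

\emph{Proof:} Theorem~2 gives the lower bound. For the upper bound, run \eqref{agg} for the $K-M\ge K/2$ rounds left after the warm-up, and output a uniformly chosen iterate. Up to absolute constants, the first term of \eqref{main} is at most the second by \eqref{long}, and the fourth is at most the third by \eqref{light}. \hfill$\blacksquare$

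In particular, a pruning term linear in $\rho_m$, as in \cite{source}, cannot hold once the losses have kinks. We claim no optimality outside the range of Corollary~1. For smooth losses with sampling noise, the methods of \cite{tyurin,ringleader} can have a smaller noise term.

\subsection{Optimal Solution}
Under \eqref{light}, the part of \eqref{main} that does not vanish is of order $L\Pi$. We therefore fix a largest admissible ratio $\rho_{\max}\in(0,1)$ and consider
\begin{equation}
\begin{aligned}
\min_{b_m>0,\ \rho_m}\ &\sum_mp_m\phi_m\sqrt{\rho_m}\\
\text{s.t. }&\eqref{lat},\quad\sum_mb_m\le1,\quad0\le\rho_m\le\rho_{\max}.
\end{aligned}
\label{alloc}
\end{equation}
In this subsection we assume $\kappa_m\le1/4$ for all $m$.

\textbf{1) Optimal Pruning Ratio:} By \eqref{lat}, the ratios $\rho_{\max}$ and $0$ require the bandwidths
\begin{equation*}
b_m^-=\frac{(1-\rho_{\max})\beta_m}{1-(1-\rho_{\max})\kappa_m},\qquad
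b_m^+=\frac{\beta_m}{1-\kappa_m}.
\end{equation*}
Bandwidth below $b_m^-$ is infeasible, and bandwidth above $b_m^+$ brings no gain. In between, the smallest feasible ratio is
\begin{equation}
\rho_m^*(b)=\frac{\beta_m-(1-\kappa_m)b}{\beta_m+\kappa_mb}.
\end{equation}

\textbf{2) Optimal Bandwidth Allocation:} The allocation problem in \cite{source} is convex. The square root reverses its curvature.

\textbf{Lemma 1:} The function $\sqrt{\rho_m^*}$ is concave on $[b_m^-,b_m^+]$.

\emph{Proof:} Drop the indices and put $v=\beta+\kappa b$. Then $\rho'=-\beta/v^2$ and $\rho''=2\beta\kappa/v^3$. Concavity of $\sqrt\rho$ means $2\rho\rho''\le(\rho')^2$, that is, $4\kappa\rho v\le\beta$. This holds because $\rho v\le\beta$ and $\kappa\le1/4$. \hfill$\blacksquare$

\textbf{Theorem 3:} Suppose that $\kappa_m\le1/4$ for all $m$ and $\sum_mb_m^-\le1$.

(a) Problem \eqref{alloc} has an optimum with $\rho_m\in\{0,\rho_{\max}\}$ for all tiers except at most one.

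(b) Start from $b_m=b_m^-$, and raise the tiers to $b_m^+$ in decreasing order of $p_m\phi_m/(b_m^+-b_m^-)$ while bandwidth remains. The resulting value exceeds the optimum by at most $\sqrt{\rho_{\max}}\max_mp_m\phi_m$.

\emph{Proof:} By Lemma~1, we minimize a continuous concave function over a box cut by one half-space. The minimum is attained at a vertex, and a vertex has at most one coordinate strictly inside its interval. This proves (a).

For (b), replace each summand by its chord on $[b_m^-,b_m^+]$, which can only lower the objective. The stated rule solves the resulting fractional knapsack problem. At its solution, chord and summand agree for all tiers but at most one, where they differ by at most $p_m\phi_m\sqrt{\rho_{\max}}$. \hfill$\blacksquare$

\section{Numerical Results}
We evaluate the formulas in two examples with $\phi_m=\phi$ and $\sigma_m=0$. These are not training experiments.

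First, without pruning, the number of rounds needed for $\E\|\G\|^2\le\epsilon^2$ is of order $L\Delta_0\phi^2\epsilon^{-4}(\sum_mp_m\sqrt m)^2$ as $\epsilon\to0$. With $p_1=0.9$ and $p_{100}=0.1$, the last factor is $3.61$. The mean period is $10.9$, and waiting for the slowest tier gives the factor $100$. More generally, if $p_M=M^{-1/2}$ and the remaining data lie in tier~1, the factor is below $4$ for every $M$, although the mean period is at least $\sqrt M$.

Second, take two tiers with equal shares, $\kappa_m=0$, $\beta_m=5/8$ and $\rho_{\max}=1/2$. Equal bandwidths give the ratios $(0.2,0.2)$ and $\Pi\approx0.447D\phi$. The optimal allocation gives $(0,0.4)$ and $\Pi\approx0.316D\phi$. The linear criterion $\sum_mp_m\rho_m$ does not distinguish them.

\section{Conclusion}
We analyzed pruned time-triggered FL for weakly convex losses with bounded kinks. With the modified aggregation rule, staleness leaves no error floor. For exact subgradients, long training and light pruning, the minimax error depends on the square roots of both the tier periods and the pruning ratios. Our results do not determine the minimax error under sampling noise, heavy pruning or several local steps per report.

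\appendices
\section{Proof of Theorem 1}
The proof extends the Moreau-envelope potential of \cite{dd} by a quadratic memory for each tier. Treating a subgradient at a nearby point as an inexact linear model follows \cite{dgn}.

For random sequences $a=(a_k)$ and $a'=(a'_k)$, write
\begin{equation*}
\langle a,a'\rangle_K=\frac1K\sum_{k=1}^K\E\langle a_k,a'_k\rangle,\qquad
\tn a^2=\langle a,a\rangle_K .
\end{equation*}
Inside these symbols, $k$ is the running index. If $a_k=0$ for $k\le0$, delaying $a$ does not increase its norm. By \eqref{a1}, each $g_u$ grows at most linearly, so all second moments below are finite.

For $i=\lceil k/m\rceil$, define
\begin{equation*}
\begin{gathered}
c_{m,k}=\bar w_{m,i-1},\qquad d_{m,k}=w^k-c_{m,k},\\
e_m=\tn{d_m},\qquad\cE^2=\sum_m\frac{\omega_m}me_m^2 .
\end{gathered}
\end{equation*}
With $\hat g^k=\sum_mp_m\hat g_{m,\lceil k/m\rceil-2}$, rule \eqref{agg} reads
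\begin{equation}
\sum_m\frac{\omega_m}md_{m,k}=-\eta\hat g^k .
\label{bal}
\end{equation}
We have $p_m\le2\omega_m$ and $p_m\psi_m\sqrt m\le2\Psi\omega_m$. Hence, using Cauchy--Schwarz for the second inequality,
\begin{equation}
\sum_mp_me_m^2\le2M\cE^2,\qquad\sum_mp_m\psi_me_m\le\sqrt2\,\Psi\cE .
\label{cs}
\end{equation}
Finally, let
\begin{equation*}
x_{m,k}=w^0+\frac1m\sum_{1\le t<k}d_{m,t},\qquad x_k=\sum_m\omega_mx_{m,k},
\end{equation*}
and $y_k=\prox(x_k)$.

If $y=\prox(x)$ and $y'=\prox(x')$, weak convexity gives $\langle x-x',y-y'\rangle\ge\frac23\|y-y'\|^2$. Consequently $\prox$ is $\frac32$-Lipschitz, and $\G$ is $3L$-Lipschitz.

\emph{Step 1: displacement bounds.} We claim that
\begin{align}
\tn{w^k-\bar w_{m,\lceil k/m\rceil-2}}&\le2e_m,\label{d1}\\
\tn{w^k-x_k}&\le2\sqrt M\cE,\label{d2}\\
\tn{x_k-x_{k-m}}&\le2e_m+4\sqrt m\,\cE.\label{d3}
\end{align}
Let $k$ lie in period $i$ of tier $m$. The mean of $d_m$ over period $i-1$ is $\bar d=\bar w_{m,i-1}-\bar w_{m,i-2}$, and
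\begin{equation*}
\begin{aligned}
w^k-\bar w_{m,i-2}&=d_{m,k}+\bar d,\\
w^k-w^{k-m}&=d_{m,k}-(d_{m,k-m}-\bar d).
\end{aligned}
\end{equation*}
Neither averaging nor centering increases the sum of squares over a period. This proves \eqref{d1} and $\tn{w^k-w^{k-m}}\le2e_m$.

By induction on $i$, $x_{m,(i-1)m+1}=\bar w_{m,i-1}$. Therefore
\begin{equation*}
w^k-x_{m,k}=d_{m,k}-\frac1m\sum_{(i-1)m<t<k}d_{m,t},
\end{equation*}
so $\tn{w^k-x_{m,k}}\le2e_m$. Since $\sum_j\omega_je_j/\sqrt j\le\cE$, we obtain \eqref{d2}.

For $j\ge m$, the definition of $x_{j,k}$ gives $\tn{x_{j,k}-x_{j,k-m}}\le(m/j)e_j$. For $j<m$, passing through $w^k$ and $w^{k-m}$ bounds the same norm by $2e_m+4e_j$. In both cases it is at most $2e_m+4\sqrt{m/j}\,e_j$. Averaging with the weights $\omega_j$ gives \eqref{d3}.

\emph{Step 2: the potential.} Define
\begin{equation*}
\begin{aligned}
Q_k(y)={}&\|y-w^0\|^2\\
&+\sum_m\frac{\omega_m}m\sum_{1\le t<k}\big(\|y-w^t\|^2-\|y-c_{m,t}\|^2\big).
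\end{aligned}
\end{equation*}
Jensen's inequality on each completed period gives
\begin{equation*}
\sum_{1\le t<k}\|y-c_{m,t}\|^2\le m\|y-w^0\|^2+\sum_{1\le t<k}\|y-w^t\|^2,
\end{equation*}
so $Q_k\ge0$. Moreover, $Q_k(y)-\|y-x_k\|^2$ does not depend on $y$. Thus $V_k=\min_y\{F(y)+\frac{3L}2Q_k(y)\}$ is attained at $y_k$, and $V_1-V_{K+1}\le\Delta_0$.

Use $y_k$ as a candidate in $V_{k+1}$. The identity
\begin{equation*}
\|y-w^k\|^2-\|y-c_{m,k}\|^2=2\langle d_{m,k},w^k-y\rangle-\|d_{m,k}\|^2
\end{equation*}
and \eqref{bal} give
\begin{equation*}
\frac{V_{k+1}-V_k}{3L}\le-\eta\langle\hat g^k,w^k-y_k\rangle-\sum_m\frac{\omega_m}{2m}\|d_{m,k}\|^2 .
\end{equation*}
Taking expectations and averaging over $k$,
\begin{equation}
\langle\hat g^k,w^k-y_k\rangle_K\le\frac{\Delta_0}{3L\eta K}-\frac{\cE^2}{2\eta}.
\label{pot}
\end{equation}

\emph{Step 3: pruned, stale subgradients.} Let $z$ be the pruned model behind the report of $u\in S_m$ that is used in round $k$, and put $s_{u,k}=\|w^k-z\|$. By \eqref{d1} and Assumption~2,
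\begin{equation}
\tn{s_u}\le2e_m+r_m,\qquad r_m=D\sqrt{\rho_m}.
\label{su}
\end{equation}
Apply the upper inequality of \eqref{a1} from $z$ to $w^k$, and the lower one from $z$ to $y_k$. Since $\|y_k-z\|^2\le2\|w^k-y_k\|^2+2s_{u,k}^2$,
\begin{equation}
\begin{aligned}
\langle g_u(z),w^k-y_k\rangle\ge{}&F_u(w^k)-F_u(y_k)-L\|w^k-y_k\|^2\\
&-\phi_ms_{u,k}-\tfrac{3L}2s_{u,k}^2 .
\end{aligned}
\label{lin}
\end{equation}
The function $F+\frac{3L}2\|\cdot-x_k\|^2$ is $2L$-strongly convex with minimizer $y_k$. Hence
\begin{equation}
\begin{aligned}
&F(w^k)-F(y_k)-L\|w^k-y_k\|^2\\
&\qquad\ge\tfrac{3L}2\big(\|x_k-y_k\|^2-\|w^k-x_k\|^2\big).
\end{aligned}
\label{sc}
\end{equation}

\emph{Step 4: sampling noise.} For $k$ in period $i$, both $c_{m,k}$ and $y_{k-m}$ are determined by $w^0,\dots,w^{(i-1)m}$. By Assumption~3,
\begin{equation*}
\E\langle\zeta_{m,i-2},w^k-y_k\rangle=\E\langle\zeta_{m,i-2},d_{m,k}-(y_k-y_{k-m})\rangle .
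\end{equation*}
By \eqref{d3} and the Lipschitz bound on $\prox$, the average of this quantity over $k$ has absolute value at most $\sigma_m(4e_m+6\sqrt m\,\cE)$.

\emph{Step 5: conclusion.} Put $X=\tn{x_k-y_k}$ and $P=\Pi+3L\sum_mp_mr_m^2$. Sum \eqref{lin} with the weights $q_u$, and use \eqref{d2}, \eqref{pot}, \eqref{su}, \eqref{sc} and Step~4. This gives
\begin{equation*}
\begin{aligned}
\tfrac{3L}2X^2\le{}&\frac{\Delta_0}{3L\eta K}-\frac{\cE^2}{2\eta}+6LM\cE^2+6\Psi\cE+P\\
&+\sum_mp_m\big(4\psi_me_m+12Le_m^2\big)\\
\le{}&\frac{\Delta_0}{3L\eta K}-\frac{\cE^2}{2\eta}+30LM\cE^2+12\Psi\cE+P,
\end{aligned}
\end{equation*}
where the second step uses \eqref{cs}. Since $\G$ is $3L$-Lipschitz, \eqref{d2} gives
\begin{equation*}
\tn{\G(w^k)}^2\le12L\big(\tfrac{3L}2X^2+6LM\cE^2\big).
\end{equation*}
Now $36LM\le1/(4\eta)$ and $12\Psi\cE-\cE^2/(4\eta)\le144\eta\Psi^2$. Therefore
\begin{equation*}
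\tn{\G(w^k)}^2\le\frac{4\Delta_0}{\eta K}+1728\,\eta L\Psi^2+12LP .
\end{equation*}
Substituting $\eta$ and using $2\sqrt{6912}<167$ proves \eqref{main}. \hfill$\blacksquare$

\section{Proof of Theorem 2(a)}
We use maxima with small offsets as in \cite{nem}, and a gated chain, a random rotation and a radial contraction as in \cite{carmon}. The additional ingredient is that tier $m$ sees the chain in groups of $m$ coordinates. This multiplies its slope by $\sqrt m$, while all tiers together uncover at most two coordinates per round.

Notation is local to this appendix, and $C$ denotes absolute constants. We take $w^0=0$ and masks that prune nothing, which satisfy Assumption~2.

\emph{Step 1: construction.} Fix integers $n\ge M$ and $B\ge1$, and let $N=B(n+1)$. Order the coordinates of $z\in\mathbb{R}^N$ as $(x_1,y_1,\dots,x_B,y_B)$, with $x_l\in\mathbb{R}^n$ and $y_l\in\mathbb{R}$. Put $y_0=9$ and $X_{l,i}=\sqrt n\,x_{l,i}$.

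For $1\le j\le\lfloor n/m\rfloor$, let $A^m_{l,j}$ be the mean of $X_{l,i}$ over the group $(j-1)m<i\le jm$. For $j=\lfloor n/m\rfloor+1$, let $A^m_{l,j}=y_l$, which we regard as a last group. Define
\begin{equation*}
h_m(z)=\max\Big\{5,\ \max_{l,j}\Big(y_{l-1}-A^m_{l,j}-\frac j{n+1}\Big)\Big\}.
\end{equation*}
This function is convex and $2\sqrt{n/m}$-Lipschitz, and $h_m(0)\le9$.

Fix smooth, nonnegative, nondecreasing functions $\chi$ and $\Lambda$ as follows. The function $\chi$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The function $\Lambda$ has slope $2$ on $[-2,8]$ and slope $0$ outside $[-3,9]$. With $\nu(t)=(-1-t)_+^2$, define
\begin{equation*}
\begin{aligned}
H(z)=\sum_{l=1}^B\Big[&(y_l-9)_+^2+\nu(y_l)+\frac1n\sum_i\nu(X_{l,i})\\
&-\chi(y_l)\Big(\Lambda(y_{l-1})+\Lambda(y_l)+\frac1n\sum_i\Lambda(X_{l,i})\Big)\Big].
\end{aligned}
\end{equation*}
The map $x_l\mapsto\frac1n\sum_i\Lambda(X_{l,i})$ has value, gradient and Hessian bounded by $C$, and $x_l\mapsto\frac1n\sum_i\nu(X_{l,i})$ has a $2$-Lipschitz gradient. Each variable occurs in at most two summands. Hence $\nabla H$ is $C$-Lipschitz. Also $H(0)=0$, $\nabla H(0)=0$ and $H\ge-CB$.

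Let $f=H+\sum_m\pi_mh_m$, where $\pi_m=p_m\phi_m\sqrt m/\Phi$. Then
\begin{equation}
\langle g,z\rangle\ge-CB\qquad\text{for all }g\in\partial f(z).
\label{rad}
\end{equation}
Indeed, by convexity each $h_m$ contributes at least $h_m(z)-h_m(0)\ge-4$. The quadratic terms contribute nonnegative amounts, and $t\chi'(t)$ and $t\Lambda'(t)$ are bounded.

\emph{Step 2: if $y_B<2$, every $g\in\partial f(z)$ has $\|g\|\ge1/9$.} Suppose that $\|g\|<1/9$. The vector $g-\nabla H$ is a convex combination of gradients of active pieces of the $h_m$. Its $x$-entries are nonpositive and its $y$-entries lie in $[-1,1]$. In particular, $|\partial H/\partial y_l|<2$ for all $l$.

All terms of $H$ other than $(y_l-9)_+^2$ are nonincreasing in every variable. If $y_l\ge10$, then $\partial H/\partial y_l\ge2$. If $y_l\le-2$, then $\partial H/\partial y_l\le-2$. The latter bound also holds if $y_l\in[-2,8]$ and one of $y_l,y_{l+1}$ is at least $2$. All these cases are thus excluded. Letting $a$ be the first index with $y_a<2$, we conclude that
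\begin{equation*}
8<y_l<10\quad(l<a),\qquad-2<y_l<2\quad(l\ge a).
\end{equation*}
In each $h_m$, the piece containing $y_{a-1}-y_a$ exceeds $5$, so every active piece exceeds $5$. An active piece is therefore either this one, or it contains a group mean of $X_l$ with $A^m_{l,j}<y_{l-1}-5$.

Let $t_l=6$ for $l\le a$ and $t_l=-1$ for $l>a$. Define a direction $\xi$ with entry $1$ at $y_a$, entry $0$ at the other $y_l$, and entry $(t_l-X_{l,i})_+/\sqrt n$ at $x_{l,i}$. Along $\xi$, a group mean grows at rate at least $t_l-A^m_{l,j}$. For an active piece with $l\le a$, this rate exceeds $1$ and $y_{l-1}$ is constant. For $l>a$, it exceeds $2$ and $y_{l-1}$ grows at rate at most $1$. The piece containing $y_{a-1}-y_a$ has slope $-1$. Since $\langle\nabla H,\xi\rangle\le0$, we obtain $\langle g,\xi\rangle\le-1$.

The entry $g_{l,i}$ of $g$ at $x_{l,i}$ is a sum of nonpositive terms, so
\begin{equation*}
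\sqrt n\,|g_{l,i}|\ge2(-1-X_{l,i})_++\chi(y_l)\Lambda'(X_{l,i}).
\end{equation*}
As $\chi(y_l)=1$ for $l<a$, the corresponding entry of $\xi$ is at most $4|g_{l,i}|$ for $l\ne a$. For $l=a$, it is at most $4|g_{l,i}|+7/\sqrt n$. Thus $\|\xi\|\le8+4\|g\|<9$, which contradicts $\langle g,\xi\rangle\le-1$.

\emph{Step 3: chain property.} Let $\theta=1/(2\sqrt n(n+1))$. On the open set where $|z_i|<\theta$ for all $i>P$, the function $H$ and the active pieces of $h_m$ depend only on $z_1,\dots,z_{P+2m}$.

For $H$, this holds because $\chi$, $\nu$ and $(\cdot-9)_+^2$ vanish on $[-1,1]$. For $h_m$, let coordinate $P+1$ belong to $(x_l,y_l)$. The pieces with a larger index $l$ are below $5$. Within block $l$, each group lying wholly beyond $P$ has $|A^m_{l,j}|<1/(2n+2)$. Because of the offsets, the first such group gives a strictly larger piece than all later ones. This group ends no later than coordinate $P+2m$.

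\emph{Step 4: the losses.} Fix a smooth, concave, nondecreasing function $\gamma:[0,\infty)\to[0,2]$ with $\gamma(t)=t$ for $t\le1$ that is constant for $t\ge3$. For a large $R$, put
\begin{equation*}
S(v)=R\,\gamma(\|v\|/R)\,v/\|v\|,\qquad S(0)=0 .
\end{equation*}
Then $\|S\|\le2R$. The Jacobian $J$ of $S$ has norm at most $1$ and is $(C/R)$-Lipschitz. Moreover, $J(v)v$ is a multiple of $S(v)$ with a factor in $[0,1]$.

Let $O\in\mathbb{R}^{W\times N}$ have orthonormal columns $O_i$, and put $z(v)=O^\top S(v)$. Since $\|\nabla H(z(v))\|\le CR$, the function
\begin{equation*}
\tilde H(v)=H(z(v))+\tfrac1{20}\sqrt{1+\|v\|^2}
\end{equation*}
has a $C_0$-Lipschitz gradient for an absolute constant $C_0\ge1$. Set $\epsilon=\Phi/(4\sqrt n)$ and $r=2C_0\epsilon/L$. For $u\in S_m$, define
\begin{equation*}
F_u(w)=\epsilon r\tilde H(w/r)+\frac{\phi_mr}4\sqrt{\frac mn}\,h_m(z(w/r)).
\end{equation*}
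The first summand is $(L/2)$-smooth. The second is $(\phi_m/2)$-Lipschitz. As a convex function composed with a smooth map, it is weakly convex with constant $C\phi_m/(rR)$, which is at most $L/2$ for large $R$. So Assumption~1 holds, with $g_u$ computed by the chain rule from the first active piece.

With $v=w/r$, the global loss is
\begin{equation*}
F(w)=\epsilon r\Big[f(z(v))+\tfrac1{20}\sqrt{1+\|v\|^2}\Big].
\end{equation*}
Its initial gap is at most $CB\epsilon r\le C_1B\Phi^2/(Ln)$, for an absolute constant $C_1\ge1$.

If $z_N(v)<2$, every subgradient of $F$ at $w$ has norm at least $\epsilon/40$. For $\|v\|\le R$, Step~2 gives the bound $\epsilon(\frac19-\frac1{20})$. For $\|v\|>R$, \eqref{rad} shows that the radial component is at least $\epsilon(\frac1{30}-CB/R)$, which suffices for large $R$. It follows that
\begin{equation}
z_N(w/r)<1\quad\Longrightarrow\quad\|\G(w)\|\ge\epsilon/40 .
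\label{far}
\end{equation}
Indeed, if $\|w-\prox(w)\|\ge r$, then $\|\G(w)\|\ge3Lr\ge\epsilon$. Otherwise $z_N(\prox(w)/r)<2$, and $\G(w)$ is a subgradient at $\prox(w)$.

\emph{Step 5: hiding the chain.} Choose
\begin{equation*}
n=\Big\lceil3C_1\Phi\sqrt{K/(L\Delta_0)}\Big\rceil,\qquad B=\lceil2K/n\rceil .
\end{equation*}
Then $N>2K$. By \eqref{long}, $M\le n\le4C_1\Phi\sqrt{K/(L\Delta_0)}$, and the initial gap is at most
\begin{equation*}
\frac{C_1\Phi^2}L\Big(\frac{2K}{n^2}+\frac1n\Big)\le\Big(\frac29+\frac13\Big)\Delta_0\le\Delta_0 .
\end{equation*}

Draw $O$ uniformly at random. Consider an auxiliary run in which a query sent to tier $m$ after round $t$ is answered as if $O_i=0$ for all $i>2(t+m)$. By induction, everything the server knows after round $t$ is a function of its random seed and $O_1,\dots,O_{2t}$.

Given these, each $O_i$ with $i>2t$ is uniform on the unit sphere of a subspace of dimension at least $W-N$. Hence any point $w$ chosen after round $t$ satisfies
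\begin{equation*}
\E\,z_i(w/r)^2\le\frac{4R^2}{W-N}\qquad(i>2t).
\end{equation*}
There are at most $UK+1$ relevant points, including the output. For large $W$, Markov's inequality and a union bound show that all these coordinates have absolute value below $\theta$, with probability at least $1/2$.

On this event, Step~3 and induction on the rounds show that the true run equals the auxiliary run. As $N>2K$, \eqref{far} applies to $\hat w$. Therefore
\begin{equation*}
\E\|\G(\hat w)\|^2\ge\frac{\epsilon^2}{3200}\ge c\,\Phi\sqrt{L\Delta_0/K}.
\end{equation*}
This holds on average over $O$, and hence for some fixed $O$. \hfill$\blacksquare$

\section{Proof of Theorem 2(b)}
We may assume $\Pi>0$. Put $r_m=D\sqrt{\rho_m}$ and $\ell=\sqrt{\Pi/L}$, so that $r_m\le\ell$ by \eqref{light}. Tiers with $r_m=0$ receive the zero loss. For each other tier, choose the integer $j(m)\ge0$ with
\begin{equation*}
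r_m/(2\ell)<2^{-j(m)}\le r_m/\ell .
\end{equation*}
The model has a weight $y$ and one weight $x_j$ for each value taken by $j(m)$. We add unused weights so that a single weight is at most a fraction $\rho_m$ of the model whenever $\rho_m>0$. Let $w^0=0$.

For $s\in\{\ell/4,3\ell/4\}$, $u\in S_m$ and $j=j(m)$, define
\begin{equation*}
F_u^s(w)=\frac{\phi_m}5\big(|x_j-2^{-j}s|+|x_j-2^{-j}y|\big).
\end{equation*}
These losses are convex and $(\phi_m/2)$-Lipschitz, so Assumption~1 holds. The global loss $F^s$ is nonnegative, and $F^s(0)\le\Pi\le\Delta_0$.

User $u$ prunes $x_j$ exactly when $|x_j|\le r_m$, and prunes nothing else. This rule satisfies Assumption~2. After pruning, $x_j$ never lies in $(0,r_m]$, while $0<2^{-j}s<r_m$. So the sign of $x_j-2^{-j}s$ does not depend on $s$. With the convention $\operatorname{sign}(0)=0$ in the second term, all reports are the same for both values of $s$. Hence $\hat w$ has the same distribution in both instances.

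Consider a point with $y>s$. Let $\xi$ have entry $1$ at $y$, entry $2^{-j}$ at each $x_j>2^{-j}s$, and zeros elsewhere. Then $\|\xi\|^2\le1+\sum_{j\ge0}4^{-j}<4$. Near the point and along $\xi$, one absolute value in each loss is constant, and the other is affine with slope $2^{-j}$. Thus every subgradient $g$ of $F^s$ satisfies
\begin{equation*}
\langle g,\xi\rangle=\frac15\sum_{m:\,r_m>0}p_m\phi_m2^{-j(m)}\ge\frac\Pi{10\ell},
\end{equation*}
and so $\|g\|\ge\sqrt{L\Pi}/20$. By symmetry, the same bound holds where $y<s$.

For any $\hat w$, at least one value of $s$ is at distance at least $\ell/4$ from its $y$-coordinate. Take that instance. If $\prox(\hat w)$ has $y$-coordinate $s$, then $\|\G(\hat w)\|\ge3L\ell/4=\frac34\sqrt{L\Pi}$. Otherwise, $\|\G(\hat w)\|\ge\sqrt{L\Pi}/20$ by the previous paragraph. The two values of $\E\|\G(\hat w)\|^2$ therefore sum to at least $L\Pi/400$, and one of them is at least $L\Pi/800$. \hfill$\blacksquare$

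\end{document}
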